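# Limits of symmetry-breaking in the two-choice LQG mean-field game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-choice min-LQG mean-field game, identical agents steer toward one of two mirror-image destinations and pay a penalty of strength $q$ for straying from the population mean. For a scalar state, Lori and Grover proved that the gain of the self-consistency map at the evenly split, or deadlock, equilibrium is at least of order $q^{1/4}$. Strong social pressure then always creates consensus equilibria. We determine how far this extends to vector states, assuming controllable linear dynamics, nondegenerate noise, positive definite cost weights and a nondegenerate centered Gaussian initial law. The exponent $1/4$ cannot be improved in any dimension. It is attained exactly when the destinations satisfy an explicit linear condition, which for underactuated agents holds only on a null set. Otherwise the gain is bounded, and for sufficiently close destinations deadlock is the only equilibrium at every $q$. There also need not be a single threshold. Every nonempty finite set of positive numbers is the exact set of thresholds of some game, with the number of equilibria alternating between one and three. For a noisy double integrator with suitable destinations and initial spread, the number of consensus windows grows at least linearly with the horizon.

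## 1 Introduction

A group facing two equally good alternatives can either divide or agree. Many models of collective choice predict that social influence settles the matter: weak influence leaves the group divided, and influence above a threshold allows a majority to form. This occurs in static discrete choice (Brock and Durlauf 2001) and in opinion dynamics organized by a pitchfork bifurcation (Gray et al. 2018). Mean-field games (MFGs), introduced by Huang et al. (2006) and Lasry and Lions (2007), pose the same question for agents who plan ahead. Finite-horizon MFGs can have several equilibria, and their number can change with the horizon (Bardi and Fischer 2019; Hajek and Livesay 2019).

We study the min-LQG game of Salhab et al. (2019). Each agent controls a linear diffusion, is charged at rate $q$ for its squared distance from the population mean, and should finish near one of the destinations. With two destinations, equilibria are the fixed points of a map $G(\cdot\,;q)$ acting on the share of agents who select the first one. For a scalar state and symmetric data, Lori and Grover (2026, Theorem 5.1 and its proof) showed that the gain $G'(1/2;q)$ is at least a constant times $q^{1/4}$ for large $q$. They deduced that asymmetric equilibria exist for all large $q$. Their computations show a single pitchfork, and they name two-choice games with multidimensional states as an open direction.

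This paper determines which of these conclusions survive for states in $\mathbb R^n$. We assume controllable dynamics with input matrix $B$, nondegenerate noise, positive definite social and terminal weights $Q$ and $M$, destinations $\pm y$, and a nondegenerate centered Gaussian initial law.

Our first result (Theorem 5.1) is a dichotomy. If $My$ lies in the range of $QB$, the gain equals $Kq^{1/4}+O(1)$ with an explicit $K>0$. If it does not, the gain has a finite limit, and sufficiently close destinations leave deadlock as the only equilibrium for every $q$. The second case is generic when there are fewer controls than states. It includes a point mass that must come to rest at one of two positions.

Our second result (Theorem 6.2) is that the phase diagram can be prescribed. For any $0<q_1<\dots<q_N$, some game has exactly three equilibria on $(q_1,q_2)\cup(q_3,q_4)\cup\cdots$ and exactly one elsewhere. When $N$ is even, all sufficiently strong social pressure restores deadlock as the unique equilibrium. The dimension of this game depends on the thresholds, but an unbounded number of consensus windows already occurs in dimension two (Theorem 6.1).

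The closest earlier results for vector states are due to Salhab et al. (2017, 2019). The first paper treats noise-free agents, and its Theorem 7 gives uniqueness when a Gaussian initial law is wide enough. One of our bounds in Lemma 4.1 is the noisy counterpart of that criterion. The second paper solves the agent's problem by a Hopf–Cole transformation, under a matching condition between control and noise that underactuated agents cannot satisfy.

We avoid that condition by reducing the agent's problem to the one-dimensional zero-temperature Parisi equation of spin glass theory (Auffinger and Chen 2017; El Alaoui et al. 2021). We borrow its control representation (Auffinger and Chen 2015; Jagannath and Tobasco 2016). We also use sign-preservation arguments of the kind found in Ellis et al. (1976) and Panchenko (2005). The large-$q$ analysis is a version of the classical cheap control limit (Kwakernaak and Sivan 1972; O'Malley and Jameson 1975). We prove the estimates we need. As in Lori and Grover (2026), stability always refers to fixed points of $G$.

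Section 2 formulates and reduces the game. Section 3 counts the fixed points of $G$, and Section 4 bounds the gain. Section 5 proves the dichotomy, and Section 6 constructs the examples. Two technical lemmas are proved in the Appendix.

## 2 The min-LQG discrete choice MFG problem in $\mathbb R^n$

A representative agent has state $x_t\in\mathbb R^n$, control $u_t\in\mathbb R^k$ and dynamics

$$dx=(Ax+Bu)\,dt+\sigma\,dw .$$

Here $w$ is an $n$-dimensional Brownian motion, and $x_0$ is an independent centered Gaussian vector with covariance $\Gamma$. Given a continuous mean path $X$, the agent minimizes

$$J(u)=\mathbb E\Big[\int_0^T\Big(\frac q2|x-X|_Q^2+\frac12|u|^2\Big)dt+\min_{\pm}\frac12|x_T\mp y|_M^2\Big]$$

over square-integrable, progressively measurable controls, where $|x|_Q^2=x^\top Qx$ and $q\ge0$. An *equilibrium* is a path $X$ whose optimal response has mean $X$.

Throughout the paper we assume:

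- $(A,B)$ is controllable and $B$ has full column rank;
- $\sigma$ is an invertible $n\times n$ matrix;
- $Q$, $M$ and $\Gamma$ are positive definite, and $y\ne0$.

The game of Lori and Grover (2026) is the case $n=1$, with $A=a$, $B=b/\sqrt r$, $M=C$ and $Q=\Gamma=1$ in their notation. In any dimension, a linear change of coordinates makes the initial law the unit Gaussian.

We write $c=My$ and $\gamma=\sqrt{2/\pi}$. The symbol $\xi$ denotes a standard normal variable, $\mathcal N$ its distribution function, and $\varphi_s$ the density of $s\xi$.

### 2.1 Solution of the min-LQG MFG

Up to a constant, the terminal cost is $\frac12|x_T|_M^2-|c^\top x_T|$. The agent ends closer to $y$, in the $M$-norm, exactly when $c^\top x_T>0$. Put $A_q=A-BB^\top P$, and let $P$, $h$ and $\psi_q$ solve

$$\begin{aligned}
-\dot P&=A^\top P+PA-PBB^\top P+qQ, & P(T)&=M,\\
-\dot h&=A_q^\top h-qQX, & h(T)&=0,\\
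-\dot\psi_q&=A_q^\top\psi_q, & \psi_q(T)&=c .
\end{aligned}\tag{2.1}$$

The vector $\psi_q(t)$ never vanishes. It is smooth in $(q,t)$, linear in $y$, and independent of $X$, $\sigma$ and $\Gamma$. Define

$$\beta_q=|B^\top\psi_q|^2,\qquad \nu_q=|\sigma^\top\psi_q|^2,$$

$$b_q=\int_0^T\beta_q\,dt,\qquad V_q=\int_0^T\nu_q\,dt,\qquad s_q^2=\psi_q(0)^\top\Gamma\psi_q(0).$$

Then $\nu_q>0$ and $\beta_q\le\kappa\nu_q$, where $\kappa=\|\sigma^{-1}B\|^2$ does not depend on $q$.

Introduce the new control $\tilde u=u+B^\top(Px+h)$ and the scalar process

$$Z_t=\psi_q(t)^\top x_t-\int_t^T\psi_q^\top BB^\top h\,dr .$$

We have $Z_T=c^\top x_T$. Completing the square in the quadratic part of $J$ gives

$$J=\text{const}+\mathbb E\Big[\frac12\int_0^T|\tilde u|^2dt-|Z_T|\Big],\qquad dZ=\psi_q^\top B\tilde u\,dt+\psi_q^\top\sigma\,dw. \tag{2.2}$$

This problem is one-dimensional. With $\beta=\beta_q$ and $\nu=\nu_q$, its Hamilton–Jacobi–Bellman equation is the zero-temperature Parisi equation

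$$\partial_t\Phi+\frac\nu2\,\partial_{zz}\Phi+\frac\beta2(\partial_z\Phi)^2=0,\qquad \Phi(T,z)=|z|. \tag{2.3}$$

The following lemma is proved in Appendix A.1.

**Lemma 2.1.** *Let $\beta$ and $\nu$ be smooth on $[0,T]$, with $\nu>0$ and $0\le\beta\le\kappa\nu$, and let $V=\int_0^T\nu$. Eq. (2.3) has a solution $\Phi$ that is continuous, smooth for $t<T$ and even in $z$. With $U=\partial_z\Phi$, the following hold.*

1. *$|U|\le1$ and $U_z\ge0$ everywhere, and $U_{zz}\le0$ for $z\ge0$.*
2. *$0\le\Phi(t,z)-\mathbb E\big|z+(\int_t^T\nu)^{1/2}\xi\big|\le\frac12\int_t^T\beta$.*
3. *The equation $dZ=\beta\,U(t,Z)\,dt+\sqrt\nu\,dW$ has a unique strong solution, and $U(t,Z_t)$ is a martingale with terminal value $\operatorname{sign}Z_T$.*
4. *$U(0,z)\ge2\mathcal N(z/\sqrt V)-1$ for $z\ge0$, and $U_z(0,0)\le\gamma V^{-1/2}+2\kappa$.*
5. *If $\hat\Phi$ corresponds to another pair $(\hat\beta,\hat\nu)$, then*
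$$\sup_z|\Phi(0,z)-\hat\Phi(0,z)|\le\tfrac32\|\beta-\hat\beta\|_{L^1}+\|\sqrt\nu-\sqrt{\hat\nu}\|_{L^2}.$$

Apply Itô's formula to $\Phi(t,Z_t)$ on $[0,T']$ and let $T'\uparrow T$. For every control,

$$\mathbb E\Big[|Z_T|-\frac12\int_0^T|\tilde u|^2dt\Big]=\mathbb E\,\Phi(0,Z_0)-\frac12\,\mathbb E\int_0^T\big|\tilde u-U(t,Z_t)B^\top\psi_q\big|^2dt. \tag{2.4}$$

The unique optimal control is therefore

$$u^*=-B^\top\big(Px+h-U(t,Z_t)\,\psi_q\big). \tag{2.5}$$

Under this control, $Z$ solves the equation in Lemma 2.1(3).

## 3 Properties of the scalar map $G$

Let $X^1$ be the deterministic trajectory from the origin that minimizes $\frac12\int_0^T|u|^2dt+\frac12|x_T-y|_M^2$. For a prescribed share $v\in[0,1]$ of agents selecting $-y$, set $m=1-2v$ and $X=mX^1$. Let $G(v;q)$ be the share selecting $-y$ under the optimal response to $X$. This is the map of Salhab et al. (2019). In terms of $m$, it becomes

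$$H(m;q)=1-2G(v;q)=\mathbb E\operatorname{sign}(c^\top x_T).$$

**Lemma 3.1.** *The equilibria are the paths $mX^1$ with $H(m;q)=m$, and distinct fixed points give distinct equilibria. The function $q\mapsto b_q$ is positive and strictly decreasing, and*

$$H(m;q)=\mathbb E\,U\big(0,(b_0-b_q)m+s_q\xi\big). \tag{3.1}$$

*Proof.* **Step 1: Equilibria.** We follow the mean state and costate argument of Salhab et al. (2019). Take any continuous $X$, and let $m=\mathbb E\operatorname{sign}Z_T$ under the optimal response. By Lemma 2.1(3), $\mathbb E\,U(t,Z_t)=m$ for all $t<T$. Put $\bar x=\mathbb Ex$ and $\bar p=P\bar x+h-m\psi_q$. Eqs. (2.1) and (2.5) give

$$\begin{aligned}
\dot{\bar x}&=A\bar x-BB^\top\bar p, & \bar x(0)&=0,\\
-\dot{\bar p}&=A^\top\bar p+qQ(\bar x-X), & \bar p(T)&=M\bar x(T)-mc .
\end{aligned}\tag{3.2}$$

This is the optimality system of a strictly convex problem, so it has exactly one solution.

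If $\bar x=X$, the term containing $q$ disappears. Then $X=mX^1$ and $H(m;q)=m$. Conversely, suppose that $X=mX^1$ and $H(m;q)=m$. Then $mX^1$ and its costate solve (3.2), so $\bar x=X$.

**Step 2: The value of $Z_0$.** Consider the noise-free problem started at the origin, with terminal cost $\frac12|x_T|_M^2-c^\top x_T$. Completing the square as in (2.2) shows that its optimal control is $\tilde u=B^\top\psi_q$. Hence $Z_T=Z_0+b_q$.

When $X=X^1$, the optimal trajectory is $X^1$ for every $q$, since it minimizes both the tracking term and the rest of the cost. Thus

$$c^\top X^1(T)=-\int_0^T\psi_q^\top BB^\top h\,dt+b_q .$$

At $q=0$ we have $h=0$, so $c^\top X^1(T)=b_0$. Since $h$ is linear in $X$, the noisy problem with $X=mX^1$ has

$$Z_0=\psi_q(0)^\top x_0+(b_0-b_q)m .$$

This proves (3.1).

**Step 3: Monotonicity.** The same noise-free problem with $X=0$ gives

$$\frac{b_q}2=\max_u\Big[c^\top x_T-\frac12|x_T|_M^2-\frac12\int_0^T\big(q|x|_Q^2+|u|^2\big)dt\Big].$$

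By controllability, some control has $c^\top x_T>0$. A small multiple of it shows that $b_q>0$. The maximizing trajectory is therefore nonzero, so $b_q$ is strictly decreasing. Finally, $b_0>0$ implies $X^1\not\equiv0$, which distinguishes the equilibria. ∎

The map $H$ is odd, so the deadlock $m=0$ is always an equilibrium. We define its *gain* by

$$g(q)=G'(1/2;q)=\partial_mH(0;q).$$

**Theorem 3.2.** *If $g(q)\le1$, deadlock is the only equilibrium. If $g(q)>1$, there are exactly three equilibria, corresponding to $m=0$ and $m=\pm m_+(q)$, and the two asymmetric fixed points are stable.*

*Proof.* For $q=0$ we have $H\equiv0$. Let $q>0$ and $\bar U=U(0,\cdot)*\varphi_{s_q}$. The function $U_{zz}(0,\cdot)$ is odd and is nonpositive on $(0,\infty)$. It is not identically zero, because $U(0,\cdot)$ is bounded and nonconstant. Hence, for $z>0$,

$$\bar U''(z)=\int_0^\infty U_{zz}(0,r)\big[\varphi_{s_q}(z-r)-\varphi_{s_q}(z+r)\big]dr<0 .$$

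By (3.1), $H$ is increasing and strictly concave for $m>0$, with $H(0)=0$ and $H(1)<1$. Such a function has a positive fixed point exactly when its slope at $0$ exceeds $1$. That fixed point is unique, and the slope there is less than $1$. ∎

## 4 The linearized map at the symmetric fixed point

Differentiating (3.1) gives

$$g(q)=(b_0-b_q)\,D_q(s_q),\qquad D_q(s)=\mathbb E\,U_z(0,s\xi). \tag{4.1}$$

The initial covariance enters only through $s_q$. The function $D_q$ does not depend on it.

**Lemma 4.1.** *For $s>0$,*

$$D_q(s)=\frac{\mathbb E[(\xi^2-1)\Phi(0,s\xi)]}{s^2},\qquad D_q'(s)=\frac{\mathbb E[(\xi^4-6\xi^2+3)\Phi(0,s\xi)]}{s^3}<0, \tag{4.2}$$

*and*

$$\frac{\gamma}{\sqrt{s^2+V_q}}\le D_q(s)\le\min\Big\{\frac\gamma s,\ \ \frac{\gamma}{\sqrt{V_q}}+2\kappa,\ \ \frac{\gamma}{\sqrt{s^2+V_q}}+\frac{b_q}{s^2}\Big\}. \tag{4.3}$$

*Proof.* Gaussian integration by parts and the identity $\partial_s\varphi_s=s\varphi_s''$ give both formulas in (4.2). They also give

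$$D_q(s)=s^{-1}\mathbb E[\xi\,U(0,s\xi)],\qquad D_q'(s)=\mathbb E[\xi\,U_{zz}(0,s\xi)].$$

The last expression is negative by the properties of $U_{zz}$ used in Theorem 3.2.

Inserting the first bound of Lemma 2.1(4) into $s^{-1}\mathbb E[\xi U]$ gives the lower bound in (4.3). Inserting $|U|\le1$ gives the first upper bound. The second follows from $U_z(0,z)\le U_z(0,0)$ and Lemma 2.1(4).

For the third, replace $\Phi(0,z)$ in (4.2) by $\mathbb E|z+\sqrt{V_q}\,\xi'|$, with $\xi'$ an independent standard normal variable. The resulting value is $\gamma(s^2+V_q)^{-1/2}$. By Lemma 2.1(2), the error is at most $b_q\,\mathbb E|\xi^2-1|/(2s^2)\le b_q/s^2$. ∎

## 5 Stability of the symmetric equilibrium at large social effect

Call the game *aligned* if

$$My\in\operatorname{range}(QB).$$

Every fully actuated game ($k=n$) is aligned. If $k<n$, the aligned values of $y$ lie in a proper subspace. Put $\Lambda=(B^\top QB)^{1/2}$ and

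$$V_*=\int_0^\infty\big|\sigma^\top QB\Lambda^{-2}\operatorname{sech}(\tau\Lambda)B^\top c\big|^2d\tau .$$

**Theorem 5.1.** *Under the assumptions of Section 2, the following hold.*

*(a) If the game is aligned, then $V_*>0$ and, as $q\to\infty$,*

$$g(q)=\frac{\gamma\,b_0}{\sqrt{V_*}}\,q^{1/4}+O(1),\qquad m_+(q)\to1 .$$

*(b) If the game is not aligned, then $s_q^2+V_q$ tends to a limit $\rho^2>0$, and*

$$g(q)=\frac{\gamma\,b_0}{\rho}+O(q^{-1/2}).$$

*At every equilibrium, each destination receives a share bounded below by a positive constant independent of $q$. Moreover, there is $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$, the game with destinations $\pm\lambda y$ has deadlock as its only equilibrium for every $q\ge0$.*

In particular, $g(q)=O(q^{1/4})$ in every dimension. Strong social pressure breaks the symmetry for all destination pairs $\pm\lambda y$, $\lambda>0$, if and only if the game is aligned.

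The proof separates the directions that an agent can correct quickly from those it cannot.

### 5.1 Fast and slow directions

Write $x=Sx_1+Bx_2$, where the columns of $S$ form a basis of $\ker(B^\top Q)$. In the coordinates $(x_1,x_2)$,

$$B=\begin{pmatrix}0\\I\end{pmatrix},\qquad Q=\begin{pmatrix}Q_1&0\\0&\Lambda^2\end{pmatrix},\qquad A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}.$$

The covector $c$ has components $c_1=S^\top c$ and $c_2=B^\top c$. The game is aligned exactly when $c_1=0$. If $k=n$, the first block is absent.

Treating $x_2$ as a control for $x_1$ leads to the $q$-independent Riccati equation

$$-\dot\Pi=A_{11}^\top\Pi+\Pi A_{11}+Q_1-\Pi A_{12}\Lambda^{-2}A_{12}^\top\Pi,\qquad\Pi(T)=0 .$$

Put $\Theta=\Lambda^{-2}A_{12}^\top\Pi$ and $\bar A=A_{11}-A_{12}\Theta$. Let $\bar\Psi(t,r)$ be the transition matrix of $\bar A$. The following lemma is proved in Appendix A.2.

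**Lemma 5.2.** *Let $\omega=\sqrt q$. In the coordinates above, uniformly for $t\in[0,T]$,*

$$\psi_q(t)=\Big(\bar\Psi(T,t)^\top c_1,\ \ \operatorname{sech}\big(\omega(T-t)\Lambda\big)c_2\Big)+O(\omega^{-1})\qquad(q\to\infty).$$

### 5.2 Proof of Theorem 5.1

*Proof.* Only the second component of $\psi_q$ enters $\beta_q$, so Lemma 5.2 gives $b_q=O(\omega^{-1})$. Put $\rho_q^2=s_q^2+V_q$. Under the optimal response to $mX^1$, the drift of $Z$ is bounded in absolute value by $\beta_q$. Hence

$$\big|Z_T-(b_0-b_q)m-\rho_q\xi\big|\le b_q \tag{5.1}$$

for a standard normal variable $\xi$.

(a) Here $c_1=0$, so $c_2\ne0$. A covector $(0,p_2)$ equals $QB\Lambda^{-2}p_2$ in the original coordinates, and therefore $V_*>0$. The boundary layer in Lemma 5.2 has $L^1$ norm $O(\omega^{-1})$, which gives

$$V_q=V_*\,\omega^{-1}+O(\omega^{-2}),\qquad s_q^2=O(\omega^{-2}).$$

The lower bound and the second upper bound in (4.3) now yield $D_q(s_q)=\gamma\sqrt{\omega/V_*}+O(1)$. Eq. (4.1) gives the expansion of $g$.

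Since $\rho_q\to0$, Eq. (5.1) shows that $H(m;q)\to1$ for each fixed $m\in(0,1)$. Thus $H(m;q)>m$ for large $q$, and so $m_+(q)>m$ by concavity.

(b) Here $c_1\ne0$. Since $\bar\Psi$ is invertible, the slow component in Lemma 5.2 never vanishes. Consequently

$$s_q=s_\infty+O(\omega^{-1}),\qquad V_q=V_\infty+O(\omega^{-1}),$$

with $s_\infty>0$. The lower bound and the third upper bound in (4.3) give the expansion of $g$, with $\rho^2=s_\infty^2+V_\infty$.

The function $s_q$ is continuous and positive and has a positive limit. Hence $\underline s=\inf_{q\ge0}s_q>0$. By (5.1), $Z_T\le b_0+\rho_q\xi$ for every $m\le1$. The share selecting $-y$ is therefore at least $\mathcal N(-b_0/\underline s)$. The same holds for $y$ by symmetry.

Replacing $y$ by $\lambda y$ multiplies $b_0$ by $\lambda^2$ and $s_q$ by $\lambda$. The first upper bound in (4.3) shows that the new gain is at most $\gamma\lambda b_0/\underline s$ for all $q$. Take $\lambda_0=\underline s/(\gamma b_0)$ and apply Theorem 3.2. ∎

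**Remark 5.3.** In the scalar game with $Q=1$, we have $V_*=\sigma^2c^2/|B|$ and $b_0=cX^1(T)$. In the notation of Lori and Grover (2026), part (a) reads

$$G'(1/2;q)=\sqrt{\frac2\pi}\;\frac{|X^1(T)|}{\sigma}\Big(\frac{b^2q}{r}\Big)^{1/4}+O(1).$$

Their lower bound thus has the exact order.

### 5.3 An inertial agent

Consider a unit mass with position $x_1$ and velocity $x_2$, which should come to rest at $\pm Y$, where $Y>0$:

$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad \sigma=Q=M=I,\qquad y=\begin{pmatrix}Y\\0\end{pmatrix}. \tag{5.2}$$

This game is controllable but not aligned. We find $\Pi(t)=\tanh(T-t)$ and $\bar\Psi(T,t)=\operatorname{sech}(T-t)$. By Lemma 5.2,

$$\psi_q(0)\to(Y\operatorname{sech}T,\ 0)\qquad(q\to\infty). \tag{5.3}$$

For example, take $T=1$ and $\Gamma=I$. Then $b_0=5Y^2/29$ and $\rho^2=Y^2(\operatorname{sech}^21+\tanh1)$, so the limiting gain is approximately $0.127\,Y$. Destinations at $\pm7$ leave deadlock as the only equilibrium for all large $q$.

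## 6 Re-entrant symmetry breaking

By Theorem 3.2, asymmetric equilibria exist exactly on the open set $\{q:g(q)>1\}$. We call its connected components *consensus windows*. The factor $b_0-b_q$ in (4.1) increases with $q$. In higher dimensions, however, $\psi_q(0)$ can change direction, so $s_q$ need not be monotone. Both constructions below use this fact.

### 6.1 Many windows in dimension two

**Theorem 6.1.** *For every sufficiently large $T$, there are $Y,L>0$ such that the game (5.2), with $\Gamma=\operatorname{diag}(L^2,1)$, has at least $T/7$ consensus windows and has a unique equilibrium for all large $q$.*

*Proof.* **Step 1: Rotation of $\psi_q$.** As functions of $\tau=T-t$, the quantities $P$ and $\psi_q$ do not depend on $T$, and $d\psi_q/d\tau=A_q^\top\psi_q$. As $\tau\to\infty$, $P$ converges to the stabilizing solution of the algebraic Riccati equation (Kwakernaak and Sivan 1972, Ch. 3). Hence

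$$A_q\to\begin{pmatrix}0&1\\-\sqrt q&-\sqrt{q+2\sqrt q}\end{pmatrix}.$$

Let $\theta(q,\tau)$ be the jointly continuous argument of $\psi_q$ with $\theta(q,0)=0$. A fixed change of basis alters a continuous argument only by a sign and a bounded amount.

For $q=1$, the limiting eigenvalues are $(-\sqrt3\pm i)/2$. In a real canonical basis the argument has derivative $\pm\frac12+o(1)$. Therefore $|\theta(1,T)|=T/2+o(T)$.

For $q=9$, the limiting eigenvalues are real and distinct. In an eigenbasis the argument $\vartheta$ satisfies $\vartheta'=\delta\sin2\vartheta+o(1)$, with $\delta\ne0$. For large $\tau$, this derivative has strict alternating signs at successive odd multiples of $\pi/4$. So $\theta(9,T)$ is bounded.

As $q$ goes from $1$ to $9$, the argument $\theta(q,T)$ therefore passes through at least $T/(2\pi)-o(T)$ odd multiples of $\pi/2$, and through the multiples of $\pi$ between them. For large $T$ we obtain $N\ge T/7$ and points

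$$1\le q_1<q_1'<q_2<\dots<q_{N-1}'<q_N\le9$$

such that the first component $\psi_{q,1}(0)$ vanishes at each $q_j$ and is nonzero at each $q_j'$. These points do not depend on $Y$ or $L$.

**Step 2: Choice of $Y$ and $L$.** We have $s_q^2=L^2\psi_{q,1}(0)^2+\psi_{q,2}(0)^2$. At $q=q_j$, the lower bound on $g$ from (4.1) and (4.3) is positive, proportional to $Y$ and independent of $L$. Fix $Y$ so that $g(q_j)>1$ for all $j$.

The first upper bound in (4.3) gives

$$g(q)\le\frac{\gamma b_0}{L\,|\psi_{q,1}(0)|}.$$

By (5.3), $|\psi_{q,1}(0)|$ is bounded below on some half-line $[\bar q,\infty)$. For large $L$, we thus have $g<1$ on that half-line and at every $q_j'$. The points $q_j$ lie in distinct windows, and Theorem 3.2 completes the proof. ∎

### 6.2 Prescribed thresholds

**Theorem 6.2.** *Let $N\ge1$ and $0<q_1<\dots<q_N$, and put $q_{N+1}=\infty$. There is a game satisfying the assumptions of Section 2, with $T=1$, $\sigma=M=I$ and diagonal $Q$, that has exactly three equilibria for*

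$$q\in\bigcup_{i\le N,\ i\text{ odd}}(q_i,q_{i+1})$$

*and exactly one for every other $q\ge0$. Its gain equals $1$ only at $q_1,\dots,q_N$. If $N$ is odd, one can take $A=0$ and $B=I$. If $N$ is even, the dynamics consist of one double integrator and finitely many single integrators.*

For odd $N$ the example has $BB^\top=\sigma\sigma^\top$. It therefore also satisfies the matching condition of Salhab et al. (2019).

The idea is to append coordinates in which the two destinations barely differ but the population is initially widely spread. These coordinates hardly affect $b_q$ or $D_q$, yet they let us shape $s_q$.

*Proof.* **Step 1: A family of games.** Take $T=1$. For even $N$, let the *base game* be (5.2). For odd $N$, let it be the scalar game with $A=0$, $B=\sigma=Q=M=1$ and $y=Y$. Mark quantities of the base game with a superscript $\circ$.

Append $d$ scalar integrators, each with its own control and with unit noise and terminal weight. Give the $j$th one social weight $\lambda_j>0$ and destination coordinate $\varepsilon>0$. The Riccati equation decouples. The new components of $\psi_q(t)$ are $\varepsilon\,\ell(\lambda_jq,1-t)$, where

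$$\ell(q,\tau)=\Big(\cosh(\tau\sqrt q)+\frac{\sinh(\tau\sqrt q)}{\sqrt q}\Big)^{-1}\in(0,1].$$

Write $\ell(q)=\ell(q,1)$.

Take $\Gamma=I+\eta\eta^\top$. The vector $\eta$ has entry $\eta_0$ in the first base coordinate, entry $\eta_j/\varepsilon$ in the $j$th new coordinate, and zero in any remaining coordinate. Then

$$s_q^2=|\psi_q(0)|^2+f(q)^2,\qquad f(q)=\eta_0\,\psi^\circ_{q,1}(0)+\sum_{j=1}^d\eta_j\,\ell(\lambda_jq). \tag{6.1}$$

Let $\mathcal F$ be the linear space of all such functions $f$, with $d$ and the $\lambda_j$ arbitrary. By (4.1), $g(q)=\mathcal G_\varepsilon(q,f(q))$, where

$$\mathcal G_\varepsilon(q,a)=(b_0-b_q)\,D_q\Big(\sqrt{|\psi_q(0)|^2+a^2}\Big).$$

This function does not depend on $\eta$. For $q>0$ it is strictly decreasing in $|a|$, by (4.2). We write $\mathcal G_0$ for its value in the base game.

**Step 2: The critical spread.** By Lemma 5.2 and continuity, $|\psi^\circ_q(0)|^2+V^\circ_q$ is bounded in $q$. Also $b_0^\circ-b_q^\circ$ is positive and increasing for $q>0$. Both quantities are proportional to $Y^2$. We may therefore fix $Y$ so that

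$$\frac{\gamma(b_0^\circ-b_q^\circ)}{\sqrt{|\psi_q^\circ(0)|^2+V_q^\circ+1}}\ge2\qquad\text{for all }q\ge q_1/2 .$$

Next fix $q_*\in(0,q_1/2)$ so that $\gamma(b_0^\circ-b_q^\circ)/|\psi_q^\circ(0)|\le1/2$ on $[0,q_*]$. Put $R=b_0^\circ+2$.

The new coordinates change $b_q$, $V_q$ and $|\psi_q(0)|^2$ by at most $d\varepsilon^2$, uniformly in $q$. For fixed $\lambda_1,\dots,\lambda_d$ and small $\varepsilon\ge0$, Eq. (4.3) thus gives

$$\begin{aligned}
\mathcal G_\varepsilon(q,a)&<1 &&\text{if } q\le q_* \text{ or } |a|\ge R,\\
\mathcal G_\varepsilon(q,a)&>1 &&\text{if } q\ge q_1/2 \text{ and } |a|\le1 .
\end{aligned}\tag{6.2}$$

For $q\ge q_1/2$, there is then a unique $a_\varepsilon(q)\in(1,R)$ with $\mathcal G_\varepsilon(q,a_\varepsilon(q))=1$. The sign of $g(q)-1$ is the sign of $a_\varepsilon(q)-|f(q)|$.

Let $\mathcal I=[q_1/2,\,q_N+1]$. We claim that there is $L_0$, depending only on the base game and $\mathcal I$, with the following property. For any fixed $\lambda_1,\dots,\lambda_d$, the function $a_\varepsilon$ is $L_0$-Lipschitz on $\mathcal I$ for all small $\varepsilon$, and $a_\varepsilon\to a_0$ on $\mathcal I$ as $\varepsilon\to0$.

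Indeed, $\beta_q(t)$, $\sqrt{\nu_q(t)}$ and $|\psi_q(0)|^2$ converge to their base values in $C^1(\mathcal I\times[0,1])$. Combine this with parts 2 and 5 of Lemma 2.1 and the two formulas in (4.2). On $\mathcal I\times[1,R]$, we obtain:

- $\mathcal G_\varepsilon$ and $\partial_a\mathcal G_\varepsilon$ converge uniformly to $\mathcal G_0$ and $\partial_a\mathcal G_0$;
- for small $\varepsilon$, $\mathcal G_\varepsilon$ is Lipschitz in $q$, with a constant $L_1$ determined by the base game.

The function $\partial_a\mathcal G_0$ is continuous and negative on this compact set. Hence $\partial_a\mathcal G_\varepsilon\le-L_2$ for small $\varepsilon$, with $L_2>0$ determined by the base game. The claim follows with $L_0=L_1/L_2$.

**Step 3: Approximation by $\mathcal F$.** For bounded $C^1$ functions on $[q_*,\infty)$, set

$$\|f\|=\sup_{q\ge q_*}|f(q)|+\sup_{q\in\mathcal I}|f'(q)| .$$

For every integer $j\ge1$,

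$$\int_0^\infty\lambda^{j-1}\ell(\lambda q)\,d\lambda=q^{-j}\int_0^\infty\lambda^{j-1}\ell(\lambda)\,d\lambda ,$$

and the last integral is positive. The map $\lambda\mapsto\ell(\lambda\,\cdot)$ is continuous in this norm for $\lambda>0$, and its norm is $O(e^{-\sqrt{\lambda q_*}/2})$. Riemann sums therefore show that $q^{-j}$ lies in the closure of $\mathcal F$.

Now take a $C^1$ function that tends to $0$ at infinity. Cutting it off at large $q$ changes it arbitrarily little in norm. The result is a $C^1$ function of $1/q\in[0,1/q_*]$ that vanishes at $0$. By Weierstrass's theorem applied to its derivative, it is a limit of polynomials in $1/q$ without constant term.

The closure of $\mathcal F$ thus contains every $C^1$ function tending to $0$. For even $N$, it contains every $C^1$ function with a finite limit, because $\psi^\circ_{q,1}(0)\to Y\operatorname{sech}1\ne0$.

It follows that evaluation at $q_1,\dots,q_N$ maps $\mathcal F$ onto a dense subspace of $\mathbb R^N$, hence onto $\mathbb R^N$. Fix $f_1,\dots,f_N\in\mathcal F$ with $f_i(q_j)=\delta_{ij}$.

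**Step 4: Placing the thresholds.** Choose small disjoint intervals around the $q_i$, contained in the interior of $\mathcal I$. Choose a $C^1$ function $F:[q_*,\infty)\to[0,R+1]$ with these properties:

- Outside the intervals, $F$ is alternately equal to $R+1$ and $0$, starting with $R+1$ on the left.
- On the $i$th interval, $F$ is monotone and $F(q_i)=a_0(q_i)$.
- On the subinterval $\mathcal I_i$ where $\frac12\le F\le R+\frac12$, we have $|F'|\ge L_0+1$.

Steep linear ramps with rounded corners have these properties. The limit of $F$ is $0$ for odd $N$ and $R+1$ for even $N$. By Step 3, there is $f_0\in\mathcal F$ with

$$\|f_0-F\|\Big(1+\sum_{i=1}^N\|f_i\|\Big)<\frac14 .$$

Let $\lambda_1,\dots,\lambda_d$ be all the weights occurring in $f_0,\dots,f_N$. This fixes the family $a_\varepsilon$. Define

$$f=f_0+\sum_{i=1}^N\big(a_\varepsilon(q_i)-f_0(q_i)\big)f_i .$$

Then $f(q_i)=a_\varepsilon(q_i)$ for each $i$. Since $a_\varepsilon(q_i)\to F(q_i)$, we can fix $\varepsilon>0$ so small that Step 2 applies and $\|f-F\|<1/2$. Choose $\eta$ to realize this $f$ in (6.1). Doing so does not change $a_\varepsilon$.

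It remains to read off the sign of $g-1$. On $[0,q_*]$, Eq. (6.2) gives $g<1$. For $q\ge q_*$ outside the intervals $\mathcal I_i$, there are two cases:

- If $F(q)>R+\frac12$, then $f(q)>R$, so $g(q)<1$.
- If $F(q)<\frac12$, then $q\ge q_1/2$ and $|f(q)|<1$, so $g(q)>1$.

On $\mathcal I_i$, the function $f$ is positive, and $f'$ has constant sign with $|f'|>L_0$. Thus $a_\varepsilon-f$ is strictly monotone there and vanishes only at $q_i$.

So $g-1$ starts negative, changes sign at each $q_i$, and has no other zero. Theorem 3.2 gives the stated numbers of equilibria. ∎

## 7 Conclusions and Discussion

The scalar theorem of Lori and Grover (2026) has the best possible growth rate. For vector states, it extends to all separations of the destinations exactly when $My\in\operatorname{range}(QB)$. The reason is visible in Lemma 5.2. Strong social pressure quickly removes deviations from the mean in the actuated directions, but in the other directions it leaves a residual dispersion. If the final choice depends on those directions, the residual dispersion caps the gain, and a positive minority always remains.

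The dependence on $q$ at intermediate values is much less constrained. Although there are always one or three equilibria, the switches between these two cases can be placed at any finite set of values. Increasing the social effect can therefore destroy consensus equilibria, even among identical, fully actuated agents.

Several questions remain. Our re-entrant examples use specially chosen anisotropic initial covariances, and we give no bound on the dimension needed for $N$ prescribed thresholds. We have not shown that every game has finitely many thresholds. Singular social weights and degenerate noise are outside our assumptions and may produce other exponents. Temporal stability of the forward–backward system is not addressed here.

## Appendix A

### A.1 Proof of Lemma 2.1

Replace the terminal datum by $\delta\log\cosh(z/\delta)$, which is within $\delta\log2$ of $|z|$. The spatial derivative should then solve the viscous Burgers equation

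$$U_t+\frac\nu2U_{zz}+\beta UU_z=0,\qquad U(T,z)=\tanh(z/\delta). \tag{A.1}$$

We use two standard facts about this uniformly parabolic equation (Ladyzhenskaya et al. 1968, Ch. V). It has a unique bounded smooth solution $U^\delta$, whose derivatives are bounded. On compact subsets of $\{t<T\}$, these derivatives are bounded in terms of $\sup|U^\delta|$ and the coefficients alone. The function

$$\Phi^\delta(t,z)=\delta\log\cosh(z/\delta)+\frac12\int_t^T\big(\nu U_z^\delta+\beta(U^\delta)^2\big)dr$$

then solves (2.3) with the modified datum, and $\partial_z\Phi^\delta=U^\delta$.

**Parts 1 and 2.** By uniqueness, $U^\delta$ is odd. The maximum principle gives $|U^\delta|\le1$ and $U_z^\delta\ge0$. The function $E=U^\delta_{zz}$ satisfies

$$E_t+\frac\nu2E_{zz}+\beta U^\delta E_z+3\beta U_z^\delta E=0,\qquad E(t,0)=0,$$

and $E(T,z)\le0$ for $z\ge0$. The maximum principle on the half-line gives $E\le0$ there.

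Duhamel's formula and $0\le(U^\delta)^2\le1$ give part 2 for $\Phi^\delta$, up to an error $\delta\log2$. By the interior estimates, a subsequence converges smoothly on compact subsets of $\{t<T\}$. Its limit $\Phi$ satisfies parts 1 and 2. Part 2 shows that $\Phi(t,\cdot)\to|\cdot|$ uniformly as $t\to T$.

**Part 3.** Since $0\le U_z(t,z)\le U_z(t,0)$, the drift is Lipschitz in $z$ on each $[0,T']$ with $T'<T$. It is also bounded. The unique strong solution therefore extends continuously to $T$, and Girsanov's theorem gives $\mathbb P(Z_T=0)=0$.

By Itô's formula and the equation in (A.1), $U(t,Z_t)$ is a bounded martingale on $[0,T)$. Convexity and part 2 imply that $U(t,z)\to\operatorname{sign}z$ as $t\to T$, locally uniformly for $z\ne0$. This identifies the terminal value.

**Part 4.** Start $Z$ at $z>0$ and stop it at its first zero. Since $U(t,0)=0$, optional stopping gives

$$U(0,z)=\mathbb P\big(Z_t>0\text{ for all }t\le T\big).$$

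Before the first zero, the drift lies between $0$ and $\kappa\nu$. In the clock $\int_0^t\nu$, the process therefore lies between Brownian motions with drifts $0$ and $\kappa$, driven by the same noise. Their survival probabilities give

$$2\mathcal N\Big(\frac z{\sqrt V}\Big)-1\le U(0,z)\le\mathcal N\Big(\frac{\kappa V+z}{\sqrt V}\Big)-e^{-2\kappa z}\mathcal N\Big(\frac{\kappa V-z}{\sqrt V}\Big).$$

The right-hand side vanishes at $z=0$, and its derivative there is at most $\gamma V^{-1/2}+2\kappa$.

**Part 5.** The Itô computation leading to (2.4) also shows that

$$\Phi(0,z)=\max_{|\alpha|\le1}\mathbb E\Big[\Big|z+\int_0^T\beta\alpha\,dt+\int_0^T\sqrt\nu\,dW\Big|-\frac12\int_0^T\beta\alpha^2dt\Big].$$

The maximum is over progressively measurable $\alpha$ and is attained at $\alpha_t=U(t,Z_t)$. Using the same $\alpha$ for both pairs of coefficients gives the stated bound. ∎

### A.2 Proof of Lemma 5.2

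Fix $t_0\in[0,T)$ and an initial state with $|x(t_0)|=1$. Let $x$ solve $\dot x=A_qx$ on $[t_0,T]$. This trajectory minimizes

$$\frac12\int_{t_0}^T\big(\omega^2|x|_Q^2+|u|^2\big)dt+\frac12|x(T)|_M^2,$$

and it satisfies $\psi_q(t_0)^\top x(t_0)=c^\top x(T)$. It therefore suffices to estimate $x(T)$. Below, $C$ denotes constants independent of $\omega$, $t_0$ and $x(t_0)$.

**Step 1: Change of variables.** Put $\zeta=x_2+\Theta x_1$. Then $\zeta(T)=x_2(T)$, and completing the square gives

$$\int_{t_0}^T|x|_Q^2\,dt=x_1(t_0)^\top\Pi(t_0)x_1(t_0)+\int_{t_0}^T|\Lambda\zeta|^2dt .$$

The first term on the right is fixed by the initial state. The dynamics become

$$\dot x_1=\bar Ax_1+A_{12}\zeta,\qquad\dot\zeta=E_1x_1+E_2\zeta+u,$$

with smooth matrices $E_1(t)$ and $E_2(t)$ independent of $\omega$. The optimality conditions are $u=-p_2$, $p(T)=Mx(T)$, and

$$-\dot p_1=\bar A^\top p_1+E_1^\top p_2,\qquad-\dot p_2=A_{12}^\top p_1+E_2^\top p_2+\omega^2\Lambda^2\zeta .$$

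Eliminating $p_2$ gives

$$\ddot\zeta-\omega^2\Lambda^2\zeta=\chi,\qquad|\chi|\le C\big(|x_1|+|\zeta|+|\dot\zeta|+|p_1|\big).$$

Let $\mathcal M=1+\|\zeta\|_\infty+\|\dot\zeta\|_{L^1}$. The state equations and Gronwall's inequality bound $\|x_1\|_\infty$, then $\|p_2\|_{L^1}$, then $\|p_1\|_\infty$ by $C\mathcal M$. Together with the terminal condition, this gives

$$\|\chi\|_{L^1}+|\dot\zeta(T)|\le C\mathcal M. \tag{A.2}$$

**Step 2: The boundary layer.** Diagonalize $\Lambda$ orthogonally, and shift the time interval to $[0,\tau]$, where $\tau=T-t_0$. Consider one component, with corresponding eigenvalue $\mu$ of $\omega\Lambda$. It satisfies

$$\zeta(r)=\frac{\cosh\mu(\tau-r)}{\cosh\mu\tau}\,\zeta(0)+\mathcal K(r,\tau)\,\dot\zeta(\tau)-\int_0^\tau\mathcal K(r,r')\chi(r')\,dr',$$

where

$$\mathcal K(r,r')=\frac{\sinh\big(\mu\min(r,r')\big)\cosh\big(\mu(\tau-\max(r,r'))\big)}{\mu\cosh\mu\tau}.$$

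Uniformly in $\tau$, we have $|\mathcal K|\le\mu^{-1}e^{-\mu|r-r'|}$ and $|\partial_r\mathcal K|\le2e^{-\mu|r-r'|}$.

Let $\hat\zeta$ be the vector formed by the first terms of this representation. Then $\|\hat\zeta\|_\infty+\|\dot{\hat\zeta}\|_{L^1}\le C$ and $\|\hat\zeta\|_{L^1}\le C/\omega$. By (A.2),

$$\|\zeta-\hat\zeta\|_\infty+\|\dot\zeta-\dot{\hat\zeta}\|_{L^1}\le C\mathcal M/\omega .$$

Hence $\mathcal M\le C+C\mathcal M/\omega$, and so $\mathcal M\le C$ for large $\omega$. It follows that $\|\zeta-\hat\zeta\|_\infty\le C/\omega$ and $\|\zeta\|_{L^1}\le C/\omega$.

**Step 3: The terminal state.** Returning to the original time variable, we obtain

$$\begin{aligned}
x_1(T)&=\bar\Psi(T,t_0)x_1(t_0)+O(\omega^{-1}),\\
x_2(T)&=\operatorname{sech}(\omega\tau\Lambda)\big(x_2(t_0)+\Theta(t_0)x_1(t_0)\big)+O(\omega^{-1}).
\end{aligned}$$

Since $\Theta(T)=0$, we have $\|\Theta(t_0)\|\le C\tau$. Also $\tau\|\operatorname{sech}(\omega\tau\Lambda)\|\le C/\omega$, so the term containing $\Theta$ is $O(\omega^{-1})$. Substituting into $\psi_q(t_0)^\top x(t_0)=c^\top x(T)$ proves the lemma. ∎
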